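# Feedback in Independent Cascade Networks Cannot Always Be Unrolled

Claude

*Autonomous unpublished manuscript*

## Abstract

A Linear Threshold cascade can be rewritten as a feedforward network with one layer per time step. We ask whether the Independent Cascade (IC) model has the same property. Can the influence function of a node in a cyclic IC network be approximated by an acyclic IC network with arbitrarily many hidden nodes? In general it cannot. We give a directed network on seven nodes and an absolute constant $\epsilon_0>0$ such that every acyclic IC network, of any size, errs by at least $\epsilon_0$ on one of sixteen seed sets. The same holds, with a constant depending on the network, for every directed graph with a cycle once probe nodes are attached to its edges and nodes. Feedback is also needed in quantity: for a network on $6k+1$ nodes and all sufficiently small $\epsilon$, it takes $\Omega(\min\{k,1/\epsilon\})$ nodes to meet the cycles of any $\epsilon$-approximating IC network. The proofs recover the random edges of the original network as events inside an arbitrary approximating network, and show that an acyclic network must decide these events in order.

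## 1 Introduction

Social networks contain cycles, while many tools for analyzing and learning them work best on acyclic graphs. The usual remedy is to unroll the process in time. Narasimhan, Parkes and Singer [1] study the learnability of influence under three models, and two of them unroll readily. They represent a Linear Threshold cascade as a feedforward threshold network. The Voter model draws new randomness at each step, so its space-time graph is already acyclic.

For the Independent Cascade (IC) model they use a different representation, an expectation over random subgraphs. Copying an IC network into layers gives the wrong answer, because an edge that failed in one layer gets another attempt in the next. This rules out only one construction. With unlimited hidden nodes and freely chosen weights, one might hope to compensate for the repeated attempts, at least approximately. We therefore ask:

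*Is every IC influence function a limit of influence functions of acyclic IC networks?*

We show that it is not. Our results are as follows.

- **Some cycles can be removed.** A network unrolls exactly if its simple paths to the target use edges in a consistent order. Moreover, for every IC influence function $F$, the function $1-e^{-F}$ is computed exactly by an acyclic network (Propositions 1 and 2).
- **Others cannot be removed at any size.** Attach a probe node to each edge and each node of a directed graph, and give the random edges any probabilities in $(0,1)$. The resulting network can be approximated arbitrarily well by acyclic networks if and only if the graph is acyclic (Theorem 3). The smallest such example has seven nodes. It cannot be PAC learned with acyclic IC hypotheses, even when the hypothesis for each node uses a different network (Corollary 4).
- **Many feedback nodes may be needed.** For $k$ copies of this example and small enough $\epsilon$, every $\epsilon$-approximating IC network has feedback number $\Omega(\min\{k,1/\epsilon\})$. When $\epsilon$ is exponentially small in $k$, the feedback number is at least $k$, which is tight (Theorem 5).

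None of the lower bounds depends on the size of the approximating network. Their constants are small, and we have not computed them.

**Related work.** The IC model and its live-edge description are from Kempe, Kleinberg and Tardos [2]. Acyclic structure underlies heuristics for influence maximization [3], and that problem has also been studied on acyclic graphs for its own sake [4]. Du et al. [5] and He et al. [6] learn IC influence functions as mixtures of reachability functions. Such mixtures need not be IC influence functions themselves, so they do not answer our question. Similarly, cyclic causal models can be made acyclic under suitable solvability conditions by changing their mechanisms [7], whereas we keep the IC mechanism. In Boolean circuits, feedback can save gates [8, 9], but it never changes which functions are computable.

The closest result we know is by Gladkov and Zimin [10], who prove that bond percolation on undirected graphs of any size cannot approximately simulate site percolation. Their question suggested the form of ours. Their separation does not concern cycles, and in directed networks a random node is simulated by a single random edge. We use Harris's inequality [11], a decision-tree form of it due to Gladkov [12], and a covariance bound in the style of Newman [13]. Conditioning on a cluster and deleting it is a standard step in percolation; see [14]. We know of no earlier separation between cyclic and acyclic IC networks with hidden nodes.

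## 2 Preliminaries

**The IC model.** An *IC network* is a finite directed graph with a weight in $[0,1]$ on each edge. Each edge is *live* independently, with probability equal to its weight. An edge of weight 1 is *sure*. We write $x\leadsto y$ if there is a path of live edges from $x$ to $y$, possibly of length zero. The *cluster* of $x$ is $\{y: x\leadsto y\}$. The influence function of a target node $u$ in a network $H$ is
$$F^H_u(X)=\mathbf P(x\leadsto u\text{ for some }x\in X).$$

**Approximation.** Fix a target $u$ and a set $T$ of *terminals*, with $u\notin T$. For networks $H$ and $N$ that both contain $T\cup\{u\}$, put
$$d_T(H,N)=\max_{X\subseteq T}\big|F^H_u(X)-F^N_u(X)\big|.$$
The other nodes of $H$ are *hidden*. We place no restriction on their number, their edges or their weights. The network $H$ is asked to match one target only, and only on seed sets of terminals. This makes our lower bounds stronger.

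The *feedback number* of a network is the least number of nodes that meet all its directed cycles. It is zero exactly for acyclic networks.

## 3 When Unrolling Is Possible

A cycle is not an obstruction by itself. For edges $e$ and $f$, write $e\prec f$ if some simple path ending at $u$ uses $e$ and, immediately afterwards, $f$.

**Proposition 1 (Exact unrolling).** *Let $N$ have $n$ nodes and $r$ edges, and let $T$ contain all nodes except $u$. If the relation $\prec$ has no cycle, then $d_T(H,N)=0$ for an acyclic network $H$ with $n+2r$ nodes.*

For example, suppose that deleting $u$ leaves a forest whose links can be used in both directions. A cycle of $\prec$ would be a closed walk in this forest that never reverses its last step, and there is no such walk. This case reflects the exactness of message passing on trees [15].

Every network can also be unrolled up to a change of scale, by a standard Poissonization.

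**Proposition 2 (Unrolling up to a link function).** *For every $N$, $T$ and $\lambda>0$, there is an acyclic network $H$ with $F_u^H(X)=1-\exp(-\lambda F_u^N(X))$ for all $X\subseteq T$. For $\lambda=2$ this gives $d_T(H,N)<0.16$.*

Thus acyclic networks can rank seed sets exactly as any cyclic network does. An obstruction has to involve the numerical values of the influence function.

## 4 When Unrolling Is Impossible

Let $G=(V,E)$ be a directed graph without loops or repeated edges; opposite edges are allowed. Choose $p_e\in(0,1)$ for each edge and $q_v\in(0,1)$ for each node. The *probed network* $N(G)$ consists of $V$, a target $u$, and probe nodes $a_e$ and $b_v$. Its edges are
$$v\xrightarrow{\;1\;}a_e\xrightarrow{\;p_e\;}v'\quad\text{for }e=(v,v')\in E,\qquad\qquad v\xrightarrow{\;1\;}b_v\xrightarrow{\;q_v\;}u\quad\text{for }v\in V.$$
This is an IC process on $G$ in which each node also has its own chance of influencing $u$. The probes let us place a seed just before any random edge. They form the terminal set $T$.

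Let $N_1$ be the probed network of two nodes joined in both directions, with all $p_e=q_v=1/2$. It has seven nodes, four terminals and eight edges:
$$a_1\xrightarrow{1/2}v_1\xrightarrow{1}a_2\xrightarrow{1/2}v_2\xrightarrow{1}a_1,\qquad v_i\xrightarrow{1}b_i\xrightarrow{1/2}u\quad(i=1,2).$$

**Theorem 3 (Cycles cannot be removed).** *If $G$ has a directed cycle, there is an $\epsilon_0>0$, depending only on $G$, $p$ and $q$, such that*
$$d_T\big(H,N(G)\big)\ge\epsilon_0\qquad\text{for every acyclic IC network }H.$$
*If $G$ is acyclic, then so is $N(G)$.*

*Proof sketch.* Suppose that $H$ is a very good approximation. Nothing in $H$ needs to resemble an edge $e$ of $G$, so we first find a substitute for it. The values of the influence function force the cluster of $a_e$ to block either almost all or almost none of the influence that the head of $e$ has on $u$. The first alternative is an event $C_e$ that behaves like "$e$ is live".

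Now reveal the edges of $H$ in topological order. By resampling the early and late edges separately, we show that if $f$ follows $e$ in $G$, then almost nothing is learned about $C_f$ until $C_e$ is almost decided. This cannot hold all the way around a cycle. The full proof is in Appendix B. ∎

The conclusion does not depend on having sure edges or large weights. IC influence functions are 1-Lipschitz in the weights for the $L_1$ norm [1, Lemma 3]. Every weight vector within distance $\epsilon_0/2$ of that of $N(G)$ therefore keeps a gap of $\epsilon_0/2$. An edge of weight below 1 can in turn be replaced by many parallel two-edge paths with arbitrarily small weights.

**Corollary 4 (Consequences for learning).** *Let $\epsilon_0$ be the constant of Theorem 3 for $N_1$.*

1. *Draw seed sets uniformly from the subsets of the four terminals. Any hypothesis whose prediction for $u$ comes from an acyclic IC network has excess squared error at least $\epsilon_0^2/112$, in the sense of [1].*
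2. *Reverse the edges of $N_1$ and seed $u$. The joint law of the final states of the four terminals has total variation distance at least $\epsilon_0$ from the corresponding marginal of every noisy-OR Bayesian network [16], with any number of latent variables.*

## 5 How Much Feedback Is Needed

A single node meets every cycle of $N_1$. One might still hope that a bounded number of feedback nodes, together with a large acyclic part, suffices for every network. Let $N_k$ consist of $k$ copies of $N_1$ that share only the target, and let $T$ be its $4k$ terminals. It has $6k+1$ nodes and feedback number $k$.

**Theorem 5 (Lower bound on feedback).** *There is an absolute constant $c>0$ with the following property. Let $k\ge1$ and $0<\epsilon\le c$. Every IC network $H$ with $d_T(H,N_k)\le\epsilon$ has feedback number at least $c\min\{k,1/\epsilon\}$. If $\epsilon\le c^k$, its feedback number is at least $k$.*

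*Proof sketch.* Fix a set of nodes meeting all cycles of $H$. By Theorem 3, each copy has a terminal whose cluster, with constant probability, contains one of these nodes and misses $u$. When that happens, the node becomes useless to the other copies. We explore the copies in turn, stopping each exploration before success becomes certain. This keeps the remaining copies almost undisturbed, so each must use up a new node with constant probability. The full proof is in Appendix C. ∎

In particular, the classes of IC networks with feedback number at most $0,1,2,\dots$ form a strict hierarchy, even after allowing hidden nodes and taking limits.

## 6 Conclusion

Cycles add expressive power to the IC model that no number of acyclic hidden nodes can replace. Three questions remain open. The first is the largest possible gap, which lies between our small constant and $0.16$. The second is whether networks with symmetric weights can always be unrolled, since our probes use one-way edges. The third is whether every sufficiently good approximation of $N(G)$ has feedback number at least that of $G$.

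# Appendix

## A Proofs for Section 3

### A.1 Proof of Proposition 1

Keep the nodes of $N$ and remove its edges. For each original edge $e$, add two nodes and an edge $e^-\to e^+$ with the weight of $e$. Then add these sure edges:

- $x\to e^-$ whenever $e$ leaves a node $x\neq u$;
- $e^+\to f^-$ whenever $e\prec f$;
- $e^+\to u$ whenever $e$ enters $u$.

Every original node is now a source or a sink, so a directed cycle would give a cycle of $\prec$. Hence $H$ is acyclic.

Couple $e^-\to e^+$ with $e$. A live simple path from $x$ to $u$ in $N$ gives a live path in $H$. A live path from $x$ to $u$ in $H$ gives a live walk in $N$. The influence functions are therefore equal. ∎

### A.2 Proof of Proposition 2

For nonempty $Z\subseteq T$, let $\mu(Z)$ be the probability that $Z$ is exactly the set of terminals that reach $u$ in $N$. Add a hidden node $h_Z$, with a sure edge from each member of $Z$ and an edge to $u$ of weight $1-e^{-\lambda\mu(Z)}$. In this acyclic network,
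$$1-F_u^H(X)=\prod_{Z:\,Z\cap X\ne\emptyset}e^{-\lambda\mu(Z)}=e^{-\lambda F_u^N(X)}.$$
On $[0,1]$, the function $1-e^{-2z}-z$ lies between $-e^{-2}$ and $(1-\ln2)/2$. Both are smaller than $0.16$ in absolute value. ∎

## B Proofs for Section 4

We identify events with their indicators. A function of the edge states is *increasing* if making an edge live never decreases it.

Write $I_x$ for the event $x\leadsto u$. An *observable* is a Boolean function of $(I_x)_{x\in T}$. It is *monotone* if that Boolean function is nondecreasing. An observable can be evaluated in any network containing $T\cup\{u\}$.

Let $H\setminus K$ be $H$ with all edges incident to the node set $K$ removed. We use the following observation repeatedly.

**Deletion rule.** *Reveal the cluster $K$ of a node, together with the states of all edges whose tails lie in $K$. If $u\notin K$, the conditional probability of an observable equals its probability in $H\setminus K$. For a monotone observable, this is at most its probability in $H$.*

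Indeed, no live path to $u$ can touch $K$, and the edges of $H\setminus K$ have not been revealed.

### B.1 Proof of Theorem 3

The statement for acyclic $G$ is immediate, so assume that $G$ has a cycle. Let $H$ be acyclic with $d_T(H,N(G))\le\epsilon$. Probabilities refer to $H$ unless stated otherwise. Throughout Appendix B, constants in $O(\cdot)$ depend only on $G,p,q$, and $\epsilon$ is small in terms of these.

By inclusion–exclusion, the probability of each value of $(I_x)_{x\in T}$ is a signed sum of at most $2^{|T|}$ numbers $1-F_u(X)$. Hence
$$\text{every observable has the same probability in }H\text{ and in }N(G),\text{ up to }O(\epsilon).\tag{1}$$

We name some monotone observables. Put $A_e=I_{a_e}$ and $L_v=I_{b_v}$. For a simple path $\pi$ in $G$ ending at $w$, put
$$Y_\pi=L_w\cap\bigcap_{g\in\pi}A_g .$$
We write $Y_f$ when $\pi$ is the single edge $f$. Let $R_v^+$ be the union of $Y_\pi$ over all simple paths that start at $v$ and have at least one edge, and let $R_v=L_v\cup R_v^+$.

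In $N(G)$ these events have a direct meaning. Let $c_e$ be the event that the random edge leaving $a_e$ is live. The events $c_e$ and $L_v$ are all independent, and $Y_\pi=L_w\cap\bigcap_{g\in\pi}c_g$. Thus $R_v$ is the event $v\leadsto u$. A simple path from $v$ never returns to $v$, so for an edge $e$ with head $v$,
$$\text{in }N(G):\qquad A_e=c_e\cap R_v,\quad\text{and}\quad c_e,\ L_v,\ R_v^+\text{ are independent.}\tag{2}$$

The proof has four steps.

- We first collect facts about covariances. They let us treat nearly uncorrelated increasing events as nearly independent.

  **Lemma 6 (Covariances of increasing functions).** *On a finite product of two-point probability spaces, the following hold.*

  1. *Increasing functions $\phi,\psi$ satisfy $\operatorname{Cov}(\phi,\psi)\ge0$.*
  2. *Let $\mathcal E$ be the information obtained by querying coordinates one at a time, with adaptive choices and stopping. For increasing $\phi,\psi$, both $\mathbf E[\operatorname{Cov}(\phi,\psi\mid\mathcal E)]$ and $\operatorname{Cov}(\mathbf E[\phi\mid\mathcal E],\mathbf E[\psi\mid\mathcal E])$ lie in $[0,\operatorname{Cov}(\phi,\psi)]$.*
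  3. *Let $\xi=(\xi_i)$ and $\zeta=(\zeta_j)$ be finite tuples of increasing events. For arbitrary $[0,1]$-valued functions $\Phi,\Psi$,*
  $$|\operatorname{Cov}(\Phi(\xi),\Psi(\zeta))|\le\sum_{i,j}\operatorname{Cov}(\xi_i,\zeta_j).$$

  *Proof.* See Section B.2.

- We then find an event in $H$ that plays the role of $c_e$.

  **Lemma 7 (Recovering the random edges).** *Let $e$ be an edge of $G$ whose head $v$ has an outgoing edge. There is an increasing event $C_e$ in $H$, determined by the cluster of $a_e$, such that:*

  1. *$A_e\subseteq C_e$ and $\mathbf P(C_e)=p_e+O(\epsilon)$;*
  2. *$A_e$ and $C_e\cap R_v$ differ with probability $O(\epsilon)$;*
  3. *$\operatorname{Cov}(C_e,R_v)=O(\epsilon)$, and $\operatorname{Cov}(C_e,Y_f)=O(\epsilon)$ for every edge $f\ne e$.*

  *Proof.* See Section B.3.

- Acyclicity enters in the third step. List the edges of $H$ by the topological order of their tails, so that every path uses its edges in the listed order. Fix $t$. Call the first $t$ edges *early* and the others *late*, and let $\alpha$ and $\beta$ be their respective states. Let $(\alpha',\beta')$ be an independent copy of $(\alpha,\beta)$.

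  **Lemma 8 (Resampling inequality).** *Let $C$ be an event that is determined by the cluster of a node $a$ and contains $I_a$. Put $\Gamma=I_a(\alpha,\beta)\,(1-C(\alpha,\beta'))$. Every monotone observable $Y$ satisfies*
  $$\mathbf E[\Gamma\,Y(\alpha,\beta')]\le\mathbf E[\Gamma\,Y(\alpha',\beta')].$$

  *Proof.* See Section B.4.

- Finally, we deduce that the events $C_e$ are decided in order. Let $s_e(t)=\operatorname{Var}(\mathbf E[C_e\mid\alpha])$ be the variance of $C_e$ explained by the first $t$ edges.

  **Lemma 9 (Consecutive edges are decided in order).** *If $f$ immediately follows $e$ on a directed cycle of $G$, then for every $t$,*
  $$\big(\operatorname{Var}(C_e)-s_e(t)\big)\,s_f(t)=O(\epsilon).$$

  *Proof.* See Section B.5.

*Proof of Theorem 3.* Put $\nu=\frac12\min_e p_e(1-p_e)$. Delete the edges of $H$ of weight zero. Replace each remaining edge, of weight $w$, by a path of $M$ edges of weight $w^{1/M}$, with $M$ so large that all weights are at least $1-\nu/4$. This preserves acyclicity and the influence function. We apply the lemmas to the resulting network.

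Fix a directed cycle of $G$. For each of its edges, $\operatorname{Var}(C_e)\ge\nu$ by Lemma 7. The ratio $\rho_e(t)=s_e(t)/\operatorname{Var}(C_e)$ equals 0 at $t=0$ and equals 1 when all edges are early.

Revealing one more edge, of weight $w$, increases $s_e$ by the second moment of a martingale increment. This is at most $w(1-w)\le\nu/4$. Each ratio therefore grows by at most $1/4$ per step.

Take the first $t$ at which $\rho_f(t)\ge1/2$ for some edge $f$ of the cycle. The preceding edge $e$ has $\rho_e(t-1)<1/2$, so $\rho_e(t)<3/4$. Lemma 9 now gives
$$\frac{\nu}{4}\cdot\frac{\nu}{2}\le\big(\operatorname{Var}(C_e)-s_e(t)\big)\,s_f(t)=O(\epsilon).$$
Thus $\epsilon$ is bounded below by a positive constant depending only on $G,p,q$. ∎

### B.2 Proof of Lemma 6

Part 1 is Harris's inequality [11]. Parts 2 and 3 are known as well [12, 13]; we include the short proofs.

For part 2, the two quantities sum to $\operatorname{Cov}(\phi,\psi)$, so it suffices to show that each is nonnegative. Given $\mathcal E$, the unqueried coordinates are independent, so the conditional covariance is nonnegative by part 1.

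The second quantity is the sum, over the queries, of the expected products of the increments of the martingales of $\phi$ and $\psi$. When a coordinate $\omega_i$ is queried, both increments are nonnegative multiples of $\omega_i-\mathbf E\omega_i$. Every product is therefore nonnegative.

For part 3, put $\Sigma=\sum_i\xi_i$ and $\Sigma'=\sum_j\zeta_j$. The four functions $\Sigma\pm\Phi(\xi)$ and $\Sigma'\pm\Psi(\zeta)$ are increasing. Apply part 1 with signs $(+,+)$ and $(-,-)$ and add, to get $\operatorname{Cov}(\Sigma,\Sigma')+\operatorname{Cov}(\Phi,\Psi)\ge0$. The signs $(+,-)$ and $(-,+)$ give $\operatorname{Cov}(\Sigma,\Sigma')-\operatorname{Cov}(\Phi,\Psi)\ge0$. ∎

### B.3 Proof of Lemma 7

Write $A=A_e$, $L=L_v$, $R^+=R_v^+$ and $p=p_e$. Since $v$ has an outgoing edge, (1) shows that $\mathbf P(L)$ and $\mathbf P(R^+)$ are bounded below by a positive constant.

Let $K$ be the cluster of $a_e$. Let $\mathcal E$ record the states of all edges with tails in $K$; these can be found by adaptive queries. If $u\notin K$, define
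$$x=\frac{\mathbf P_{H\setminus K}(L)}{\mathbf P(L)},\qquad y=\frac{\mathbf P_{H\setminus K}(R^+)}{\mathbf P(R^+)}.$$
If $u\in K$, put $x=y=0$. Both $x$ and $y$ lie in $[0,1]$, and both decrease as $K$ grows. The event
$$C_e=\{x\le1/2\}$$
is therefore increasing and determined by $K$. It contains $A=\{u\in K\}$.

**Blocking is all or nothing.** The deletion rule gives
$$\mathbf P(L\setminus A)=\mathbf P(L)\,\mathbf E[x],\qquad \mathbf P(R^+\setminus A)=\mathbf P(R^+)\,\mathbf E[y].$$
By (1) and (2), $\operatorname{Cov}(L,R^+)=O(\epsilon)$. The conditional covariance given $\mathcal E$ is nonnegative, and its mean is $O(\epsilon)$ by Lemma 6(2). Hence
$$\mathbf P\big((L\cap R^+)\setminus A\big)=\mathbf P(L)\,\mathbf P(R^+)\,\mathbf E[xy]+O(\epsilon).$$
In $N(G)$, by (2), each of the events $L$, $R^+$ and $L\cap R^+$ has conditional probability exactly $1-p$ of occurring without $A$. Comparing through (1), we obtain
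$$\mathbf E[x],\ \mathbf E[y],\ \mathbf E[xy]\ =\ 1-p+O(\epsilon).$$

It follows that $\delta=x(1-y)+y(1-x)$ has mean $O(\epsilon)$. Now $\delta\ge\min\{x,1-x\}$, because $\delta$ is a convex combination of $x$ and $1-x$. Also $\delta\ge|x-y|$, because $xy\le\min\{x,y\}$. Consequently
$$\mathbf E\,|x-(1-C_e)|=O(\epsilon),\qquad \mathbf E\,|y-(1-C_e)|=O(\epsilon).\tag{3}$$
In particular $\mathbf P(C_e)=p+O(\epsilon)$, which proves part 1.

**Part 2.** The deletion rule and (3) give
$$\mathbf P\big((C_e\cap R_v)\setminus A\big)\le\mathbf E[(x+y)\,C_e]=O(\epsilon).$$
In the other direction, $A\subseteq C_e$, and $\mathbf P(A\setminus R_v)=O(\epsilon)$ by (1) and (2).

**Part 3.** By part 2, (1) and (2),
$$\mathbf P(C_e\cap R_v)=\mathbf P(A)+O(\epsilon)=p\,\mathbf P(R_v)+O(\epsilon).$$
This bounds the first covariance.

For the second, let $f\neq e$ have head $w$. Part 2 shows that $C_e\cap L$ and $A\cap L$ differ with probability $O(\epsilon)$. If $w=v$, then $Y_f\subseteq L$, so
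$$\mathbf P(C_e\cap Y_f)=\mathbf P(A\cap Y_f)+O(\epsilon)=p\,\mathbf P(Y_f)+O(\epsilon).$$
If $w\ne v$, then Harris's inequality gives
$$\mathbf P(C_e\cap Y_f)\,\mathbf P(L)\le\mathbf P(C_e\cap L\cap Y_f)=p\,\mathbf P(L)\,\mathbf P(Y_f)+O(\epsilon).$$
In each case the last equality uses (1) and the independence of the random edges of $N(G)$. So $\operatorname{Cov}(C_e,Y_f)\le O(\epsilon)$, and this covariance is nonnegative. ∎

### B.4 Proof of Lemma 8

Let $W$ be the set of nodes reachable from $a$ along live early edges of $\alpha$. Every path uses its early edges before its late ones. The cluster of $a$ in $(\alpha,\beta)$ is therefore determined by $W$ and $\beta$, and likewise for $\beta'$.

Condition on $\beta$, on $\beta'$, on $W$, and on the $\alpha$-states of the early edges with tails in $W$. This determines $\Gamma$. The other early edges keep their original independent laws.

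Suppose that $\Gamma=1$. Then $C$ fails in $(\alpha,\beta')$, so $a$ does not reach $u$ there. Thus no live path to $u$ in $(\alpha,\beta')$ touches $W$. It follows that $Y(\alpha,\beta')=Y(\alpha^\circ,\beta')$, where $\alpha^\circ$ is $\alpha$ with every early edge whose tail lies in $W$ made non-live.

Under our conditioning, $\alpha^\circ$ is stochastically dominated by the independent sample $\alpha'$. Since $Y$ is increasing, the conditional mean of $Y(\alpha,\beta')$ is at most that of $Y(\alpha',\beta')$. Multiply by $\Gamma$ and take expectations. ∎

### B.5 Proof of Lemma 9

Let $f=(v,w)$, so that $v$ is the head of $e$. An event without a prime is evaluated at $(\alpha,\beta)$, one with a prime at $(\alpha,\beta')$, and one with two primes at $(\alpha',\beta')$. Abbreviate $C=C_e$, $R=R_v$ and $Y=Y_f$.

Two of these configurations share their early edges, or their late edges, or nothing. By Lemma 6(2), evaluating two increasing events at different configurations cannot increase their covariance. We use this fact whenever we apply Lemma 6(3) on the product space of $(\alpha,\beta,\alpha',\beta')$.

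**Applying the resampling inequality.** Put $D=C(1-C')$. Then
$$\mathbf E[D]=\mathbf E[\operatorname{Var}(C\mid\alpha)]=\operatorname{Var}(C_e)-s_e(t).$$
Apply Lemma 8 with $a=a_e$. By Lemma 7(2), $\Gamma$ and $DR$ differ with probability $O(\epsilon)$, so
$$\mathbf E[DRY']\le\mathbf E[DRY'']+O(\epsilon).$$
By Lemma 7(3), each of $C,C'$ has covariance $O(\epsilon)$ with each of $R,Y',Y''$. Lemma 6(3) therefore lets us factor out $\mathbf E[D]$ on both sides, at a cost of $O(\epsilon)$. Since $R$ and $Y''$ are independent, we get
$$\mathbf E[D]\cdot\operatorname{Cov}(R,Y')\le O(\epsilon).\tag{4}$$

It remains to show, for a constant $\kappa>0$ depending only on $G,p,q$, that
$$\operatorname{Cov}(R,Y')\ge\kappa\,s_f(t)-O(\epsilon).\tag{5}$$

**Isolating the edge $f$.** The node $w$ lies on a cycle, so $C_g$ is defined for every edge $g$ with head $w$. Consider the increasing event
$$U=\bigcup_{w'\ne w}L_{w'}\ \cup\bigcup_{g\ne f,\ \operatorname{head}(g)=w}C_g .$$
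By Harris's inequality, $1-\mathbf P(U)$ is at least the product of the probabilities that its constituent events fail. This is bounded below by a positive constant.

Each constituent has covariance $O(\epsilon)$ with $Y$. For $L_{w'}$ this follows from (1), and for $C_g$ from Lemma 7(3). So $\operatorname{Cov}(U,Y)=O(\epsilon)$ by Lemma 6(3).

Suppose that $U$ fails and that $Y_\pi$ holds for a simple path $\pi$ starting at $v$. Then $\pi$ ends at $w$. Since $A_g\subseteq C_g$, its last edge is $f$, and since it is simple, $\pi=f$. The event $L_v$ also fails, because $v\neq w$. Hence
$$R=RU+Y(1-U).$$
The event $RU$ is increasing, so its covariance with $Y'$ is nonnegative. Lemma 6(3), applied to $U$ and the pair $(Y,Y')$, now gives
$$\operatorname{Cov}(R,Y')\ge\operatorname{Cov}\big(Y(1-U),Y'\big)=\big(1-\mathbf P(U)\big)\operatorname{Cov}(Y,Y')+O(\epsilon).\tag{6}$$

By Lemma 7(2), $Y$ and $C_f\cap L_w$ differ with probability $O(\epsilon)$. Harris's inequality gives
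$$\mathbf E[YY']\ge\mathbf E[C_fC_f'L_wL_w']-O(\epsilon)\ge\mathbf E[C_fC_f']\,\mathbf P(L_w)^2-O(\epsilon).$$
Moreover, $\mathbf P(Y)=p_fq_w+O(\epsilon)=\mathbf P(C_f)\mathbf P(L_w)+O(\epsilon)$, and $\mathbf E[C_fC_f']-\mathbf P(C_f)^2=s_f(t)$. Therefore
$$\operatorname{Cov}(Y,Y')\ge\mathbf P(L_w)^2\,s_f(t)-O(\epsilon).$$
Together with (6), this proves (5). Substituting (5) into (4) proves the lemma. ∎

### B.6 Proof of Corollary 4

For part 1, the excess squared error of a hypothesis $\widehat F$ on an $n$-node network is $\frac1n\sum_v\mathbf E_X[(\widehat F_v(X)-F_v(X))^2]$; see [1, Eq. (4)]. Here $n=7$. By Theorem 3, the error at $u$ is at least $\epsilon_0$ on one of the 16 equally likely seed sets.

For part 2, a noisy-OR Bayesian network has the law of a cascade in an acyclic IC network, started from one extra node whose edges carry the leak and root probabilities. Call that node $u$ and reverse all edges, obtaining an acyclic network $H$. Then $F_u^H(X)$ is the probability that some variable in $X$ is active. The same description holds for $N_1$ and its reversal. The total variation distance is thus at least $d_T(H,N_1)\ge\epsilon_0$. ∎

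## C Proofs for Section 5

Let $\epsilon_0\le1/2$ be a constant as in Theorem 3 for $N_1$, and put $\theta=\epsilon_0/16$. Let $T_1,\dots,T_k$ be the terminal sets of the copies in $N_k$. For $X\subseteq T$, write $I_X=\bigcup_{x\in X}I_x$.

### C.1 Proof of Theorem 5

Let $d_T(H,N_k)\le\epsilon\le\epsilon_0/4$. Delete the edges leaving $u$ and those of weight zero. Subdivide the others, as in Section B.1, so that all weights are at least $1-\theta/2$. This preserves $F_u^H$ and does not increase the feedback number. Let $S$ be a smallest set of nodes meeting all directed cycles. Note that $u\notin S$.

A *state* $\sigma$ assigns live or non-live to some of the edges. Conditioning on it gives an IC network $H_\sigma$. A node is *dead* in $\sigma$ if its conditional probability of reaching $u$ is zero. Dead nodes stay dead as more edges are revealed. Call $\sigma$ *good for copy $j$* if $d_{T_j}(H_\sigma,N_k)\le\epsilon_0/2$.

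The proof has two steps.

- A good state lets us use up a new node of $S$.

  **Lemma 10 (Some terminal meets the feedback set and fails).** *If $\sigma$ is good for copy $j$, then some $x\in T_j$ has the following property. With conditional probability at least $2\theta$, the cluster of $x$ misses $u$ and contains a node of $S$ that is not dead in $\sigma$.*

  *Proof.* See Section C.2.

- We run $m\le k$ rounds, starting from the empty state $\sigma_0$. If $\sigma_{j-1}$ is not good for copy $j$, round $j$ does nothing. Otherwise, take a terminal $x_j$ from Lemma 10. One at a time, reveal the edges whose tails are known to lie in the cluster of $x_j$. Stop when no such edge remains, or as soon as the conditional probability of $I_{x_j}$ reaches $1-\theta$. Let $\sigma_j$ be the resulting state.

  **Lemma 11 (Later copies are barely disturbed).** *Put $B=256/\theta^2$. For each $i\le m$, the state $\sigma_{i-1}$ is good for copy $i$ with probability at least $1-Bm\epsilon$.*

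  *Proof.* See Section C.3.

*Proof of Theorem 5.* Call a round *productive* if some node of $S$ is dead at its end but not at its start. There can be at most $|S|$ productive rounds.

Condition on a state $\sigma_{j-1}$ that is good for copy $j$. The probability that round $j$ stops at the level $1-\theta$ and that $I_{x_j}$ nevertheless fails is at most $\theta$. So with probability at least $2\theta-\theta$, the event of Lemma 10 occurs and the cluster is explored completely. All its nodes are then dead. A round that starts from a good state is therefore productive with probability at least $\theta$.

By Lemma 11,
$$|S|\ge\theta\,m\,(1-Bm\epsilon).$$
Set $c=\theta/(8B)$, which is at most $\epsilon_0/4$ and at most $1/(2B)$. For $\epsilon\le c$, take $m=\min\{k,\lfloor1/(2B\epsilon)\rfloor\}$. This gives
$$|S|\ge\frac{\theta m}{2}\ge c\min\{k,1/\epsilon\}.$$

For the last claim, take $m=k$. Let $\pi_j$ be the probability that the first $j$ rounds are all productive. Then $\pi_0=1$ and $\pi_j\ge\theta(\pi_{j-1}-Bk\epsilon)$, so $\pi_k\ge\theta^k-Bk\epsilon$. If $\epsilon\le c^k$, this is positive, because $(8B)^k>Bk$. Hence $|S|\ge k$. ∎

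### C.2 Proof of Lemma 10

Remove from $H_\sigma$ all edges incident to dead nodes. Almost surely no live path to $u$ uses them, so the influence function is unchanged. The set $S'$ of nodes of $S$ that are not dead meets every remaining cycle.

Next, replace the outgoing edges of each node of $S'$ by one sure edge to $u$. The resulting network $H'$ is acyclic. Couple it with $H_\sigma$ on their common edges. A terminal that reaches $u$ in $H_\sigma$ also does so in $H'$. If it does so only in $H'$, then its cluster in $H_\sigma$ meets $S'$ and misses $u$.

Suppose that this last event had probability less than $2\theta=\epsilon_0/8$ for each of the four terminals in $T_j$. Then $d_{T_j}(H',H_\sigma)<\epsilon_0/2$, and so $d_{T_j}(H',N_k)<\epsilon_0$. On seed sets in $T_j$, the network $N_k$ has the same influence function as $N_1$. This contradicts Theorem 3. ∎

### C.3 Proof of Lemma 11

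Fix $X\subseteq T_i$ and $j<i$. For $x\in T_j$,
$$\operatorname{Cov}(I_X,I_x)=F_u(X)\big(1-F_u(\{x\})\big)+F_u(\{x\})-F_u(X\cup\{x\}).$$
This vanishes in $N_k$, so in $H$ it is at most $4\epsilon$.

Suppose that round $j$ starts from a good state. Every terminal of $N_1$ has influence at most $1/2$ on $u$. The conditional probability of $I_{x_j}$ therefore starts at no more than $1/2+\epsilon_0/2<1-\theta$. Revealing an edge of weight $w$ raises it by at most $1-w\le\theta/2$. Hence at the end of the round,
$$1-\mathbf P(I_{x_j}\mid\sigma_j)\ge\theta/2.\tag{7}$$

Put $Z_j=\mathbf P(I_X\mid\sigma_j)$, and imagine completing the exploration of the cluster of $x_j$. Whenever that cluster misses $u$, the deletion rule in $H_{\sigma_{j-1}}$ bounds the conditional probability of $I_X$ by $Z_{j-1}$. Averaging over the completions gives
$$\mathbf P(I_X\setminus I_{x_j}\mid\sigma_j)\le Z_{j-1}\big(1-\mathbf P(I_{x_j}\mid\sigma_j)\big).$$
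The left side equals $Z_j\big(1-\mathbf P(I_{x_j}\mid\sigma_j)\big)-\operatorname{Cov}(I_X,I_{x_j}\mid\sigma_j)$. Using (7) and the nonnegativity of conditional covariances, we obtain
$$Z_j-Z_{j-1}\le\frac2\theta\sum_{x\in T_j}\operatorname{Cov}(I_X,I_x\mid\sigma_j).$$
This also holds when the round does nothing.

The state $\sigma_j$ is produced by adaptive queries. By Lemma 6(2), the right side has mean at most $(2/\theta)\cdot4\cdot4\epsilon=32\epsilon/\theta$. The increment $Z_j-Z_{j-1}$ has mean zero, so
$$\mathbf E\,|Z_j-Z_{j-1}|\le64\epsilon/\theta.$$
Summing over $j<i$ and over the 16 subsets of $T_i$ gives
$$\mathbf E\,\big[d_{T_i}(H_{\sigma_{i-1}},H)\big]\le1024\,m\epsilon/\theta.$$

Since $\epsilon\le\epsilon_0/4$, the state is good for copy $i$ unless this distance exceeds $\epsilon_0/4=4\theta$. By Markov's inequality, that has probability at most $256\,m\epsilon/\theta^2=Bm\epsilon$. ∎
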